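\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\title{Neighborhood preserving layers through a local lemma for concentration of measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\maketitle

\begin{abstract}
A neighborhood preserving layer has to behave well around each of its $N$ reference points. Random weights behave well around any one of them, but a union bound over all of them costs a factor $\sqrt{\log N}$. We prove a local lemma that removes this cost with no independence assumption. Attach an arbitrary set of Gaussian measure at least $1/2$ to each vertex of a graph of maximum degree $\Delta$. Then one can pick a point in each set so that adjacent points are within distance $2\sqrt{2\log\Delta}+10$. In any product of $n$ probability spaces, the same holds with Hamming distance $O(\sqrt{n\log 2\Delta})$. Both orders are optimal. It follows that a layer of width $O(\log\Delta)$ can reproduce the edge lengths of any neighborhood graph on bounded features, up to a small additive error. It also follows that every sufficiently fine open cover of an $m$-dimensional manifold has a member that meets exponentially many others, and that every triangulation of the $m$-torus has at least $e^{m/4-6\sqrt m}$ vertices.
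\end{abstract}

\textbf{keywords:} Neighborhood Preservation; Concentration of Measure; Local Lemma; Dimension Reduction; Intrinsic Dimension; Triangulations.

\section{Introduction}
\citet{liu} proposed to make a classifier more robust by replacing its fully connected bottleneck with a table. The table stores a low-dimensional output for each reference point. It is trained, with the loss of UMAP \citep{umap}, to reproduce a sparse neighborhood graph, and a new input is answered by averaging over nearby entries. Their analysis starts from a table that is already good, and they discuss only heuristically how neighborhoods relate to the intrinsic dimension of the data. Two questions lie behind this design. How much does a table gain from having to be correct only on each neighborhood separately? And how sparse can the neighborhood graph of $m$-dimensional data be?

The standard way to produce a good layer is to draw its weights at random, as in the lemma of \citet{jl}. Concentration of measure handles each neighborhood, and a union bound then brings in the size of the data set. The local lemma of \citet{lll} avoids a union bound when each event is independent of most others, but here all events depend on the same weights. Work on local dimension reduction therefore creates independence by randomly partitioning the data \citep{abn07,abn09,brs,gk}. This uses the geometry of the data, such as a growth or doubling condition, or it pays in distortion. \citet{ss} showed that small multiplicative error on nearest neighbors can be as expensive as on all pairs, and \citet{jt} study the version in which the pairs are the edges of a given graph.

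We show that independence is unnecessary if the weights may change slightly from a point to its neighbors. Let each vertex $i$ of a finite graph of maximum degree $\Delta$ carry a set $K_i\subset\R^n$ of standard Gaussian measure at least $1/2$. Our main result, Theorem~\ref{thm:gauss}, gives points $\theta_i\in K_i$ with
$$
\norm{\theta_i-\theta_j}\le 2\sqrt{2\log\Delta}+10\qquad\text{for every edge }ij .
$$
The sets need not be convex, and they need not be related to the graph. The leading term is what a union bound would give if the whole graph had only $\Delta$ vertices. Theorem~\ref{thm:prod} is the corresponding statement for arbitrary product spaces.

This principle addresses both questions. First, whatever a Gaussian random layer does on one neighborhood with probability $1/2$, a table does approximately on all neighborhoods at once. For distances this gives width $O(\log\Delta)$ on any graph (Theorem~\ref{thm:width}). Second, there are families of sets $K_i$ from which topology forbids a slowly varying selection. This forces $\Delta$ to be exponential in the intrinsic dimension, whatever the shapes of the neighborhoods (Theorem~\ref{thm:top}). In particular, a triangulation of the $m$-torus needs exponentially many vertices. \citet{kl} constructed one with $2^{m+1}-1$ vertices, which is conjectured to be minimal \citep{lutz}. The lower bounds known to us are quadratic in $m$ \citep{am,gmp}. For real projective space, in contrast, subexponentially many vertices suffice \citep{aak}.

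The proof uses a random walk confined to a subspace and an exponential potential. Both come from discrepancy theory \citep{bansal,lm,lrr}, where bounds in terms of the degree alone go back to \citet{bf}. Projecting Brownian noise in order to respect a nonlinear constraint also appears in \citet{klartag}. The step specific to our argument is to let each vertex project the \emph{same} noise in its own way, and to split the change in each edge length into two parts, one controlled by each endpoint. A vertex then gives up only two directions, whatever its degree.

Section~\ref{sec:setup} fixes the model and the facts we use. Section~\ref{sec:layer} describes the layer and the walk that chooses its weights. Section~\ref{sec:theory} contains the theorems and proofs. Section~\ref{sec:ex} tests their sharpness on examples, and Section~\ref{sec:end} concludes.

\section{Model setup and background}\label{sec:setup}
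Logarithms are natural, and $\norm{\cdot}$ is the Euclidean norm (the Frobenius norm for matrices). The letters $c,C$ denote positive absolute constants that may change from line to line. All sets whose measure we take are assumed measurable.

\subsection{Model setup}
An encoder sends $N\ge2$ reference points to features $u_1,\dots,u_N\in\R^p$. A \emph{table} of width $d$ assigns them outputs $z_1,\dots,z_N\in\R^d$, which are passed to a classifier. A new feature $u$ receives the output $\sum_i w_i(u)z_i$, where the $w_i(u)\ge0$ sum to one.

The importance that point $i$ gives to point $j\ne i$ is a number $\pi_{ij}\ge0$, which we call a \emph{strength}. We always normalize the strengths as follows.
\begin{assumption}\label{as:pi}
For every $i$ we have $\sum_{j\ne i}\pi_{ij}\le1$.
\end{assumption}
The main example is a graph of maximum degree at most $\Delta$, where $\Delta\ge1$. There we take $\pi_{ij}=1/\Delta$ on edges and $\pi_{ij}=0$ elsewhere. We write
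$$
b_{ij}=\sqrt{2\log(1/\pi_{ij})}\in[0,\infty],\qquad D_\Delta=10+2\sqrt{2\log\Delta},\qquad \Lambda=\log(2\Delta).
$$

\subsection{Concentration of measure}
We use two standard facts \citep{blm}. If $\xi$ is a standard Gaussian vector and $f$ is $L$-Lipschitz, then
\begin{equation}\label{eq:gauss}
\Var f(\xi)\le L^2,\qquad \PP\big(|f(\xi)-\E f(\xi)|>Ls\big)\le2e^{-s^2/2}.
\end{equation}
The Hamming distance $d_H$ counts the coordinates in which two points differ. If $f$ is $1$-Lipschitz for $d_H$ on a product of $n$ probability spaces, then
\begin{equation}\label{eq:mcd}
\Var f\le n/4,\qquad \PP\big(|f-\E f|>s\big)\le2e^{-2s^2/n}.
\end{equation}
For $\xi$ in $\R^d$, the variance bound in \eqref{eq:gauss} gives $\sqrt d-1\le\E\norm\xi\le\sqrt d$. Hence
\begin{equation}\label{eq:chi}
\PP\big(\big|\norm{\xi}-\sqrt d\big|>1+s\big)\le2e^{-s^2/2}.
\end{equation}
Finally, the definition of variance shows that
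\begin{equation}\label{eq:mean}
\PP(f=0)\,(\E f)^2\le\Var f .
\end{equation}

\subsection{Dimension reduction with neighborhood preservation}
Let $d_{ij}=\norm{u_i-u_j}$. \citet{liu} give the neighbor $j$ of $i$ the membership $\exp(-d_{ij}+\min_t d_{it})$, where $t$ ranges over the neighbors of $i$, and then average over the two orders of the pair. Their loss compares these memberships with those of the outputs. If a table reproduces every edge length up to an additive error $\epsilon$, then, on the same neighbor lists, it reproduces every membership up to a factor $e^{\pm2\epsilon}$. We therefore measure additive error.

\section{A layer with locally chosen weights}\label{sec:layer}
\subsection{Network structure}\label{sec:structure}
Start from any layer $g(\theta,u)$ that is $L$-Lipschitz in its weights $\theta\in\R^n$. Let $K_i$ be the set of weights whose outputs on $u_i$ and its neighbors meet some requirement. The requirement is arbitrary and may depend on $i$. Choose $\theta_i\in K_i$ for each $i$, and store
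$$
z_i=g(\theta_i,u_i).
$$
For a neighbor $j$ of $i$ we have $\norm{z_j-g(\theta_i,u_j)}\le L\norm{\theta_i-\theta_j}$. So if adjacent weights are close, then on every neighborhood the table is close to a configuration that meets the requirement.

\subsection{Choosing the weights}\label{sec:walk}
Let $f_1,\dots,f_N:\R^n\to\R$ be $1$-Lipschitz; eventually $f_i$ will be the distance to $K_i$. Suppose for now that $0<\pi_{ij}<1$ for all $i\ne j$. Fix a time $0<T<1$ and a step size $\delta$ such that $T/\delta$ is an integer. Define
\begin{align*}
h_i(t,\theta)&=\E f_i\big(\theta+\sqrt{1-t}\,\xi\big),\qquad \rho(\theta)=\sqrt{1+\norm\theta^2},\\
\Phi_i(t,M)&=\log\sum_{j\ne i}\pi_{ij}\exp\big(b_{ij}M_{ij}-b_{ij}^2t/2\big).
\end{align*}
The state consists of the time $t$, the vectors $\theta_i$, and a real number $M_{ij}$ for each ordered pair. All start at zero. The number $M_{ij}$ records how much the moves of $i$ have lengthened the pair $ij$. We repeat the following $T/\delta$ times.
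\begin{itemize}
\item \textbf{Directions.} Put $a_{ij}=\nabla\rho(\theta_i-\theta_j)=-a_{ji}$. Let $q_{ij}$ be the summands in $\Phi_i$, normalized so that $\sum_jq_{ij}=1$. Put $v_i=\sum_jq_{ij}b_{ij}a_{ij}$.
\item \textbf{Projections.} Let $Q_i$ be the orthogonal projection onto the span of $\nabla h_i(t,\theta_i)$ and $v_i$. Put $P_i=I-Q_i$.
\item \textbf{Update.} Draw a fresh uniform $\sigma\in\{-1,1\}^n$, common to all points, and set
$$
\theta_i'=\theta_i+\sqrt\delta\,P_i\sigma,\qquad M_{ij}'=M_{ij}+\sqrt\delta\,\ip{a_{ij}}{P_i\sigma},\qquad t'=t+\delta .
$$
\end{itemize}

\section{Theoretical analysis}\label{sec:theory}
We first analyze the walk and deduce the two local lemmas. We then turn to the width of the layer and to the number of neighbors.

\begin{lemma}\label{lem:walk}
Under Assumption~\ref{as:pi}, let $f_1,\dots,f_N:\R^n\to\R$ be $1$-Lipschitz and let $\eta>0$. There are $\theta_1,\dots,\theta_N\in\R^n$ such that, for all $i\ne j$,
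$$
|f_i(\theta_i)-\E f_i(\xi)|\le2+\eta,\qquad \norm{\theta_i-\theta_j}\le3+b_{ij}+b_{ji}+\eta .
$$
\end{lemma}
\begin{proof}
Replacing $\pi_{ij}$ by $(1-s)\pi_{ij}+s/N$ for small $s>0$ preserves Assumption~\ref{as:pi} and changes each finite $b_{ij}$ arbitrarily little. So we may assume $0<\pi_{ij}<1$. Choose $T<1$ with $\sqrt{n(1-T)}\le\eta/2$, so that $|h_i(T,\cdot)-f_i|\le\eta/2$, and run the walk. Constants in $O(\cdot)$ below may depend on $n,N,\pi,T$, but not on $\delta$ or on the state.

The function $h_i$ satisfies $\partial_th_i=-\frac12\tr\nabla^2h_i$. For a unit vector $e$, Gaussian integration by parts gives
\begin{equation}\label{eq:hess}
|\ip{\nabla^2h_i\,e}{e}|=\frac{\big|\E\big[\ip{\xi}{e}\ip{\nabla f_i(\theta+\sqrt{1-t}\,\xi)}{e}\big]\big|}{\sqrt{1-t}}\le\frac1{\sqrt{1-t}} .
\end{equation}
Since $\nabla h_i$ is a Gaussian convolution of a bounded function, all derivatives of $h_i$ of orders one to three are bounded on $[0,T]\times\R^n$. The same is true of $\rho$, and of $\Phi_i$, which is a log-sum-exp of affine functions. Also $\norm{\nabla\rho}\le1$ and $0\preceq\nabla^2\rho\preceq I$.

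We follow three kinds of quantities:
$$
H_i=h_i(t,\theta_i),\qquad \Phi_i=\Phi_i(t,M),\qquad R_{ij}=\rho(\theta_i-\theta_j)-M_{ij}-M_{ji}.
$$
In the Taylor expansion of one step, the coefficient of $\sqrt\delta$ vanishes for each of them. For $H_i$ it is $\ip{\nabla h_i}{P_i\sigma}=0$. For $\Phi_i$ it is $\ip{v_i}{P_i\sigma}=0$. For $R_{ij}$ it is
$$
\ip{a_{ij}}{(P_i-P_j)\sigma}-\ip{a_{ij}}{P_i\sigma}-\ip{a_{ji}}{P_j\sigma}=0 .
$$
Thus, up to errors $O(\delta^{3/2})$,
\begin{align*}
H_i'-H_i&=\tfrac\delta2\big(\ip{\nabla^2h_i\,P_i\sigma}{P_i\sigma}-\tr\nabla^2h_i\big),\\
\Phi_i'-\Phi_i&=\tfrac\delta2\sum_jq_{ij}b_{ij}^2\big(\ip{a_{ij}}{P_i\sigma}^2-1\big),\\
R_{ij}'-R_{ij}&=\tfrac\delta2\ip{\nabla^2\rho\,(P_i-P_j)\sigma}{(P_i-P_j)\sigma}.
\end{align*}
Now $\E\sigma\sigma^{\top}=I$, and $Q_i$ has rank at most two. Given the current state, the means of the three right-hand sides are therefore bounded as follows.
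\begin{itemize}
\item The first mean is $-\frac\delta2\tr(Q_i\nabla^2h_i)$. By \eqref{eq:hess} its absolute value is at most $\delta/\sqrt{1-t}$.
\item The second mean is $\frac\delta2\sum_jq_{ij}b_{ij}^2(\norm{P_ia_{ij}}^2-1)\le0$.
\item The third mean is at most $\frac\delta2\norm{Q_i-Q_j}^2\le\frac\delta2(\tr Q_i+\tr Q_j)\le2\delta$.
\end{itemize}

Every increment is $O(\delta)$. For each quantity, the sum of its increments minus their conditional means consists of $T/\delta$ orthogonal terms, so it has second moment $O(\delta)$. There are finitely many quantities. Hence in some outcome of the walk all these sums are $O(\sqrt\delta)$. The Taylor errors also add up to $O(\sqrt\delta)$.

Initially $H_i=\E f_i(\xi)$, $\Phi_i\le0$ and $R_{ij}=1$. The sum of $\delta/\sqrt{1-t}$ over the steps is at most $\int_0^1(1-t)^{-1/2}dt=2$. In the chosen outcome we thus have, at time $T$,
$$
|H_i-\E f_i(\xi)|\le2+O(\sqrt\delta),\qquad\Phi_i\le O(\sqrt\delta),\qquad R_{ij}\le3+O(\sqrt\delta).
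$$
Keep only the $j$th summand of $\Phi_i$. Since $\log\pi_{ij}=-b_{ij}^2/2$, we get $b_{ij}M_{ij}-b_{ij}^2\le\Phi_i$, so $M_{ij}\le b_{ij}+O(\sqrt\delta)$. Therefore
$$
\norm{\theta_i-\theta_j}\le R_{ij}+M_{ij}+M_{ji}\le3+b_{ij}+b_{ji}+O(\sqrt\delta).
$$
Taking $\delta$ small proves both claims.
\end{proof}

\begin{theorem}[Gaussian local lemma]\label{thm:gauss}
Under Assumption~\ref{as:pi}, let $K_1,\dots,K_N\subset\R^n$ each have standard Gaussian measure at least $1/2$. There are points $\theta_i\in K_i$ such that, for all $i\ne j$,
$$
\norm{\theta_i-\theta_j}\le10+\sqrt{2\log(1/\pi_{ij})}+\sqrt{2\log(1/\pi_{ji})} .
$$
In particular, for a graph of maximum degree at most $\Delta$, the points can be chosen with $\norm{\theta_i-\theta_j}\le D_\Delta$ on every edge.
\end{theorem}

\begin{remark}
In the setting of Section~\ref{sec:structure}, suppose Gaussian weights meet each requirement with probability at least $1/2$. Then one table meets all the requirements, each up to moving the outputs by $LD_\Delta$. Neither the number of reference points nor the number of weights enters this bound.
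\end{remark}

\begin{proof}
Let $f_i$ be the distance to $K_i$. By \eqref{eq:gauss} and \eqref{eq:mean}, $\E f_i(\xi)\le\sqrt2$. Apply Lemma~\ref{lem:walk}, and then move each point into $K_i$, by at most $2+\sqrt2+2\eta$. The distance between points $i$ and $j$ is now at most $7+2\sqrt2+5\eta+b_{ij}+b_{ji}$. Take $\eta=0.03$.
\end{proof}

Strengths that decay with distance turn the theorem into a gradient bound for the weights as a function of the input.

\begin{coro}
Let the sets $K_i$ be as in Theorem~\ref{thm:gauss}. Suppose that $\norm{u_i-u_j}\ge r>0$ for $i\ne j$, and that $k>1$ satisfies $\sum_{j\ne i}k^{-\norm{u_i-u_j}^2/r^2}\le1$ for all $i$. Then there is a $(D_k/r)$-Lipschitz map $\Theta:\R^p\to\R^n$ with $\Theta(u_i)\in K_i$ for every $i$.
\end{coro}
\begin{proof}
Use the summands as strengths. Then $b_{ij}=\sqrt{2\log k}\,\norm{u_i-u_j}/r$, so $u_i\mapsto\theta_i$ is $(D_k/r)$-Lipschitz. A map from a subset of one Euclidean space to another extends with the same Lipschitz constant \citep{kirsz}.
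\end{proof}

The weights of a random layer need not be Gaussian. They may be signs, sampled coordinates or hash functions. The next theorem covers all independent choices.

\begin{theorem}[Local lemma for product spaces]\label{thm:prod}
Let $\Omega=\Omega_1\times\dots\times\Omega_n$ be a product of arbitrary probability spaces. Let each vertex $i$ of a finite graph of maximum degree at most $\Delta$ carry a set $K_i\subset\Omega$ of probability at least $1/2$. There are points $\omega_i\in K_i$ with
$$
d_H(\omega_i,\omega_j)\le C\sqrt{n\log(2\Delta)}\qquad\text{for every edge }ij .
$$
\end{theorem}

\begin{proof}
We treat the uniform measure on $\{-1,1\}^n$ by rounds of partial coloring, as in \citet{spencer}, and then reduce the general case to it.

\emph{Step 1: the cube.} Suppose each vertex $i$ has at most $\Delta+2$ test functions on $\R^n$, all $L$-Lipschitz. By \eqref{eq:gauss}, with Gaussian probability at least $1/2$ they are all within $CL\sqrt\Lambda$ of their means. Theorem~\ref{thm:gauss} therefore gives the following.
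\begin{quote}
$(*)$ There are $\theta_i\in\R^n$ such that each test function of $i$, evaluated at $\theta_i$, is within $CL\sqrt\Lambda$ of its mean, and $\norm{\theta_i-\theta_j}\le C\sqrt\Lambda$ on edges.
\end{quote}
For $y\in[-1,1]$ and $s\in\R$ put
$$
S(y,s)=y+(1-|y|)\max\{-1,\min\{1,s\}\}\in[-1,1].
$$
This is nondecreasing in $y$, has mean $y$ for Gaussian $s$, and fixes $y=\pm1$. With $\sgn0=1$, it equals $\sgn y$ whenever $s\sgn y\ge1$. We apply $S$ to vectors coordinatewise. Let $\psi$ equal $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and be linear in between. Its Gaussian mean is less than $0.98$.

Let $F_i$ be the multilinear extension of $d_H(\cdot,K_i)$ to $[-1,1]^n$. Its partial derivatives are at most $1/2$ in absolute value, and $F_i(0)\le\sqrt n$ by \eqref{eq:mcd} and \eqref{eq:mean}.

We maintain points $y_i\in[-1,1]^n$, starting from $0$. Call a coordinate \emph{fractional} if it is not $\pm1$. After $r$ rounds, each $y_i$ will have at most $a=0.99^rn$ fractional coordinates. In the next round, vertex $i$ uses the test functions
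$$
F_i(S(y_i,\theta)),\qquad \norm{S(y_i,\theta)-S(y_j,\theta)}_1,\qquad\sum_{l:\,|y_{il}|<1}\psi(\theta^{(l)}\sgn y_{il}),
$$
where $j$ ranges over its neighbors and $\theta^{(l)}$ is the $l$th coordinate of $\theta$. Each depends on at most $2a$ coordinates, with slope at most one in each, so it is $\sqrt{2a}$-Lipschitz. The first has mean $F_i(y_i)$, by multilinearity. The second has mean $\norm{y_i-y_j}_1$, by monotonicity of $S$. The third has mean at most $0.98a$, and it bounds the number of fractional coordinates of $S(y_i,\theta)$.

Take $\theta_i$ from $(*)$ and replace $y_i$ by $S(y_i,\theta_i)$. On an edge,
$$
\norm{S(y_j,\theta_i)-S(y_j,\theta_j)}_1\le\sqrt a\,\norm{\theta_i-\theta_j}\le C\sqrt{a\Lambda}.
$$
So the round increases $F_i(y_i)$, and $\norm{y_i-y_j}_1$ on edges, by at most $C\sqrt{a\Lambda}$. At most $0.98a+C\sqrt{a\Lambda}$ coordinates remain fractional. This is at most $0.99a$ provided $a\ge C_1\Lambda$, for a suitable absolute constant $C_1$.

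Stop as soon as $a<C_1\Lambda$. The increases form a geometric series with sum at most $C\sqrt{n\Lambda}$. Each point has at most $\min\{n,C_1\Lambda\}\le\sqrt{C_1n\Lambda}$ fractional coordinates left, and we round these arbitrarily. The resulting sign vectors are within Hamming distance $C\sqrt{n\Lambda}$ of their sets $K_i$, and of each other along edges. Moving each to a nearest point of $K_i$ completes this case.

\emph{Step 2: arbitrary factors.} Draw $q=2^h$ independent samples from each $\Omega_l$. They define a map $[q]^n\to\Omega$ that does not increase $d_H$. Let $K_i'$ be the preimage of $K_i$. The density of $K_i'$ in $[q]^n$ has mean at least $1/2$. Its variance is at most $n/q$, because index tuples that differ in every coordinate give independent points. So for large $h$ we can fix the samples so that every $K_i'$ has density at least $1/4$. It suffices to select points from the sets $K_i'$. Put $f_i=d_H(\cdot,K_i')$, whose mean is at most $\sqrt n$ by \eqref{eq:mcd} and \eqref{eq:mean}.

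View each of the $n$ copies of $[q]$ as the leaves of a binary tree of depth $h$. Working up from the leaves, each vertex $i$ will assign to every tree node a leaf below it, called its \emph{winner}. A leaf is its own winner. Once depth $s$ is done, define two quantities.
\begin{itemize}
\item $A_i^s$ is the mean of $f_i$ when, independently in each tree, we take $i$'s winner at a uniformly random node of depth $s$.
\item $B_{ij}^s$ is $2^{-s}$ times the number of nodes of depth $s$, over all trees, where $i$ and $j$ have different winners.
\end{itemize}
Initially $A_i^h\le\sqrt n$ and $B_{ij}^h=0$.

Suppose depth $s+1$ is done. A vector $\sigma\in\{-1,1\}^{n2^s}$ tells each node of depth $s$ from which child to inherit its winner. Let $A_i(\sigma)$ and $B_{ij}(\sigma)$ be the values obtained if all vertices use the same $\sigma$. For uniform $\sigma$ their means are $A_i^{s+1}$ and $B_{ij}^{s+1}$, and one sign change alters them by at most $2^{-s}$.

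By \eqref{eq:mcd}, for each $i$, at least half of all $\sigma$ keep $A_i(\sigma)$ and all $B_{ij}(\sigma)$ with $j$ adjacent to $i$ within $C2^{-s/2}\sqrt{n\Lambda}$ of their means. By Step 1 we can choose such a vector $\sigma_i$ for each $i$, with $d_H(\sigma_i,\sigma_j)\le C\sqrt{n2^s\Lambda}$ on edges. Let $i$ use $\sigma_i$. Then
$$
A_i^s=A_i(\sigma_i),\qquad B_{ij}^s\le B_{ij}(\sigma_i)+2^{-s}d_H(\sigma_i,\sigma_j).
$$
So passing to depth $s$ increases $A_i$, and $B_{ij}$ on edges, by at most $C2^{-s/2}\sqrt{n\Lambda}$. These increases sum to at most $C\sqrt{n\Lambda}$, whatever $h$ is.

The winners at the roots form points $x_i\in[q]^n$ with $f_i(x_i)=A_i^0$ and $d_H(x_i,x_j)=B_{ij}^0$. Moving each $x_i$ to a nearest point of $K_i'$ finishes the proof.
\end{proof}

We now apply Theorem~\ref{thm:gauss} to a random fully connected layer.

\begin{theorem}[Width of the layer]\label{thm:width}
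Under Assumption~\ref{as:pi}, let $u_1,\dots,u_N\in\R^p$ have norm at most $R$. For every $d\ge1$ there are $z_1,\dots,z_N\in\R^d$ such that, for all $i\ne j$,
$$
\big|\norm{z_i}-\norm{u_i}\big|\le\frac{4R}{\sqrt d},\qquad
\big|\norm{z_i-z_j}-\norm{u_i-u_j}\big|\le\frac{2R\,(8+b_{ij}+b_{ji})}{\sqrt d}.
$$
In particular, for $0<\epsilon<1$, width $O(\epsilon^{-2}\log2\Delta)$ suffices to reproduce every edge length of a graph of maximum degree $\Delta$ within $\epsilon R$.
\end{theorem}

\begin{remark}
The graph is arbitrary, so it may contain distant pairs as well as neighbors. One may also take $\pi_{ij}=1/(2k^2)$ when $j$ is the $k$th nearest neighbor of $i$. A single table then has error $O(R\sqrt{\log(2k)/d})$ on mutual $k$-nearest neighbors, for all $k$ at once.
\end{remark}

\begin{proof}
Let $K_i$ be the set of matrices $\theta\in\R^{d\times p}$ that satisfy
$$
\big|\norm{\theta u_i}-\sqrt d\norm{u_i}\big|\le4R
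$$
and, for every $j$ with $\pi_{ij}>0$,
$$
\big|\norm{\theta(u_i-u_j)}-\sqrt d\norm{u_i-u_j}\big|\le2R(3+b_{ij}).
$$
By \eqref{eq:chi}, the complement of $K_i$ has measure at most $2e^{-9/2}+2e^{-2}\sum_j\pi_{ij}<1/2$. Take $\theta_i$ from Theorem~\ref{thm:gauss} and put $z_i=\theta_iu_i/\sqrt d$. The first claim is immediate. For the second, write
$$
\sqrt d\,(z_i-z_j)=\theta_i(u_i-u_j)+(\theta_i-\theta_j)u_j .
$$
The error in the distance is thus at most $R(16+3b_{ij}+b_{ji})/\sqrt d$. Average this bound with the one obtained by exchanging $i$ and $j$.
\end{proof}

It remains to ask how small $\Delta$ can be. We obtain a lower bound by interpolating the weights $\theta_i$ and comparing the result with a topological obstruction. Let $\T^m=\R^m/\mathbb Z^m$, and let $x_1,\dots,x_m$ be the standard generators of its first cohomology. The facts from algebraic topology used below are standard \citep{hatcher}.

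\begin{lemma}\label{lem:top}
For each $d\ge1$ there is $\tau>0$ with the following property. Let $Z$ be a compact metric space, and let $\varphi:Z\to\T^{2d}$ be continuous with $\varphi^*(x_1\cdots x_{2d})\ne0$ in $H^{2d}(Z;\mathbb Q)$. Suppose $Z$ has a finite open cover $(U_i)$ in which each member meets at most $\Delta$ others and each $\varphi(U_i)$ has diameter at most $\tau$. Then
$$
\sqrt{2d}\le4+D_\Delta/\sqrt2 .
$$
\end{lemma}
\begin{proof}
The space $\mathbb{CP}^\infty$ is a $K(\mathbb Z,2)$ and the torus is compact. So for some $\ell$ there is a continuous map $\Psi:\T^{2d}\to\mathbb{CP}^{\ell-1}$ that pulls the hyperplane class back to $x_1x_2+\dots+x_{2d-1}x_{2d}$. Let $\beta\in H^2(Z;\mathbb Q)$ be the pullback of this class under $\varphi$. Then
$$
\beta^d=d!\,\varphi^*(x_1\cdots x_{2d})\ne0 .
$$
Regard $\Psi(t)$ as a line in $\mathbb C^\ell$, and put $B=\sqrt{10d\ell}$. By uniform continuity, choose $\tau$ so that whenever $t,t'$ are within distance $\tau$, every unit vector of $\Psi(t)$ is within $1/B$ of a unit vector of $\Psi(t')$. Write $\mathcal L_z=\Psi(\varphi(z))$. We may assume each $U_i$ is nonempty, and we pick a unit vector $e_i$ in the line of one of its points.

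Identify $\mathbb C^{d\times\ell}$ with $\R^{2d\ell}$, and let
$$
K_i=\big\{\theta\in\mathbb C^{d\times\ell}:\ \norm{\theta e_i}\ge\sqrt{2d}-3,\ \norm\theta\le B\big\}.
$$
For Gaussian $\theta$, the vector $\theta e_i$ is standard Gaussian in $\R^{2d}$. By \eqref{eq:chi} and Markov's inequality, the complement of $K_i$ has measure at most $2e^{-2}+1/5<1/2$. Theorem~\ref{thm:gauss} gives $\theta_i\in K_i$ with $\norm{\theta_i-\theta_j}\le D_\Delta$ whenever $U_i$ meets $U_j$.

Take a partition of unity $(w_i)$ subordinate to the cover, and put $\Theta(z)=\sum_iw_i(z)\theta_i$. Let $e$ be a unit vector of $\mathcal L_z$. If $w_i(z)>0$, the choice of $\tau$ gives $\norm{\theta_ie}\ge\sqrt{2d}-4$. Suppose the conclusion of the lemma fails. Then
\begin{align*}
\norm{\Theta(z)e}^2&=\sum_iw_i(z)\norm{\theta_ie}^2-\frac12\sum_{i,j}w_i(z)w_j(z)\norm{(\theta_i-\theta_j)e}^2\\
&\ge(\sqrt{2d}-4)^2-D_\Delta^2/2>0 .
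\end{align*}
So the $d$ open sets
$$
Z_l=\{z:\text{ the $l$th row of $\Theta(z)$ does not vanish on }\mathcal L_z\}
$$
cover $Z$. The $l$th row trivializes the line bundle $\mathcal L$ over $Z_l$. Hence $\beta$, which is minus the first Chern class of $\mathcal L$, restricts to zero on $Z_l$ and lifts to $H^2(Z,Z_l;\mathbb Q)$. The product of the $d$ lifts lies in $H^{2d}(Z,Z;\mathbb Q)=0$. Thus $\beta^d=0$, a contradiction.
\end{proof}

\begin{theorem}[Number of neighbors]\label{thm:top}
In each of the following situations,
$$
\Delta\ge\exp\big(m/4-6\sqrt m\big).
$$
\begin{enumerate}
\item[(a)] An $m$-dimensional manifold $\mathcal M\subset\R^p$ is covered by relatively open sets, each meeting at most $\Delta$ others. Their diameters are below a positive threshold that depends only on $\mathcal M$.
\item[(b)] The space $\R^m$ is covered by open sets of uniformly bounded diameter, each meeting at most $\Delta$ others.
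\item[(c)] A finite simplicial complex $X$ has at most $\Delta$ edges at each vertex, and some $m$ classes in $H^1(X;\mathbb Q)$ have nonzero cup product.
\end{enumerate}
In particular, every simplicial complex homotopy equivalent to $\T^m$ has at least $\exp(m/4-6\sqrt m)$ vertices.
\end{theorem}

\begin{remark}
Suppose a layer interpolates on $\mathcal M$ with continuous weights $w_i$ of small support. Apply (a) to the sets $\{w_i>0\}$. Some reference point must then share queries with exponentially many others, for any placement of the points and any weighting rule. Lebesgue's covering theorem gives only $m$ others. By (c), no simplicial complex built on a graph of subexponential degree can recover the topology of data on a high-dimensional torus.
\end{remark}

\begin{proof}
For $m\le576$ the bound is at most one, so assume $m>576$. Put $d=\lfloor(m-1)/2\rfloor$, so that $\sqrt m-\sqrt{2d}<0.1$. If Lemma~\ref{lem:top} applies, it gives $\sqrt m\le12+2\sqrt{\log\Delta}$. Then $\log\Delta\ge(\sqrt m-12)^2/4\ge m/4-6\sqrt m$. We check its hypotheses in each case.

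(a) The torus $\T^{2d}$ embeds in $\R^{2d+1}$ as an iterated hypersurface of revolution. It therefore embeds in a chart of $\mathcal M$. Let $Z$ be the image and $\varphi$ the inverse of the embedding. Since $\varphi$ is uniformly continuous, a sufficiently fine cover of $\mathcal M$ restricts to a cover of $Z$ that meets the diameter condition. Pass to a finite subcover.

(b) Rescale the cover and apply (a) with $\mathcal M=\R^m$.

(c) Keep $2d$ of the classes, say $\alpha_1,\dots,\alpha_{2d}$; their product is nonzero. After clearing denominators they are integral, so there is a continuous $f:X\to\T^{2d}$ with $f^*x_l=\alpha_l$. For a positive integer $q$ put
$$
Z=\{(y,t)\in X\times\T^{2d}:f(y)=qt\},\qquad\varphi(y,t)=t .
$$
The projection $P:Z\to X$ is a finite covering, so $P^*$ is injective on rational cohomology, by the transfer. Therefore
$$
q^{2d}\varphi^*(x_1\cdots x_{2d})=P^*(\alpha_1\cdots\alpha_{2d})\ne0 .
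$$
The triangulation of $X$ lifts to $Z$ with the same vertex degrees. Cover $Z$ by the open stars of its vertices. Two distinct stars meet only if their vertices are adjacent, so each meets at most $\Delta$ others.

Each closed star of $X$ is compact and contractible, so on it $f$ lifts to a map into $\R^{2d}$ with bounded image. Let $B_0$ bound the diameters of these finitely many images. On a star of $Z$, the map $\varphi$ is such a lift divided by $q$, modulo $\mathbb Z^{2d}$. Its image thus has diameter at most $B_0/q$, which is below $\tau$ for large $q$.

The last assertion follows from (c), since $x_1\cdots x_m\ne0$ on $\T^m$.
\end{proof}

\section{Examples}\label{sec:ex}
Our results are existence and impossibility statements, so we test them on explicit configurations rather than on benchmark data.

\textbf{Theorem~\ref{thm:gauss} has the optimal order.} Take a star whose $\Delta=2^k$ leaves are indexed by $s\in\{-1,1\}^k$. Give the center and the leaves the sets
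$$
K_0=\{\theta\in\R^k:\norm\theta_1\ge k/2-\sqrt{2k}\},\qquad K_s=\{\theta\in\R^k:\ip{s}{\theta}\le0\}.
$$
Each has Gaussian measure at least $1/2$; for $K_0$ this is Chebyshev's inequality. If $\theta\in K_0$ and $s$ is its sign pattern, then $\theta$ is at distance at least $\sqrt k/2-\sqrt2$ from $K_s$. This is of order $\sqrt{\log\Delta}$. The leaves have degree one, so the bound must involve both endpoints of an edge.

\textbf{Theorem~\ref{thm:prod} has the optimal order.} Split $n$ random signs into $k$ equal blocks, and let $\theta$ be the vector of block sums, normalized to have variance one. Each coordinate has fourth moment at most $3$, and hence mean absolute value at least $1/\sqrt3$. So the sets above again have probability at least $1/2$. One sign change alters $\ip s\theta$ by $2\sqrt{k/n}$. For large $k$, some edge therefore has Hamming length at least $c\sqrt{nk}$.

\textbf{Shared weights do not suffice.} Let the features be a symmetric $1/5$-net of the unit sphere of $\R^p$, and join antipodal points, so that $\Delta=1$. Suppose one matrix $W$ reproduces every edge length within $1$. Then $1/2\le\norm{Wu}\le3/2$ on the net, so $W$ has operator norm at most $15/8$. A unit vector in its kernel would give a net point with $\norm{Wu}\le3/8$. Hence a linear layer needs the full width $p$.

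\textbf{The dependence on $\Delta$ in Theorems~\ref{thm:width} and~\ref{thm:top} is right.} For a complete graph on $\Delta+1$ orthonormal features, a volume comparison shows that additive error $1/2$ needs width at least $c\log\Delta$. The Freudenthal triangulation of $\R^m$ joins two points of $\mathbb Z^m$ when their difference, up to sign, is a nonzero vector in $\{0,1\}^m$. Its open stars form a bounded cover with $\Delta=2^{m+1}-2$. So Theorem~\ref{thm:top} is sharp up to the base of the exponential. Together with \citet{kl}, it shows that the least number of vertices in a triangulation of $\T^m$ is $2^{\Theta(m)}$.

\section{Conclusion}\label{sec:end}
In Gaussian space and in product spaces, a union bound over a whole data set can be replaced by one over a single neighborhood, provided the sample may vary slowly along the graph. For neighborhood preserving layers, this makes the necessary width logarithmic in the number of neighbors, and it makes that number exponential in the intrinsic dimension. We do not show that gradient training finds the tables constructed here. We also leave open the best base in Theorem~\ref{thm:top}, which lies between $e^{1/4}\approx1.28$ and $2$.

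\end{document}
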